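# The Gap Between Minimax and Oracle Expected Size of Confidence Regions Under Log-Concave Errors

Claude

*Autonomous unpublished manuscript*

This article determines how close the minimax expected size (MES) of a confidence region can be to the oracle bound used by Schafer and Stark (2009), the smallest expected size attainable at a single parameter value. We treat linear models with $b$ parameters, any number of observations, and a known log-concave error density. Size is volume, the level $1-\alpha$ is fixed, and $b\to\infty$. Write the minimax size over a compact parameter set as $\mu^b$ times the size of the best equivariant region. We prove that the minimax size exceeds the oracle bound at every parameter value by a factor of at least $\{\Psi(\mu)-o(1)\}^b$, where $\Psi$ is explicit and $\Psi(\mu)>1$ for all $\mu>0$. Spherical Laplace errors show that $\Psi$ cannot be increased at any $\mu$. Without constraints the base is $e^{1/\varphi}/\sqrt\varphi=1.4585\ldots$, where $\varphi$ is the golden ratio. When $\mu$ stays away from zero, the minimax regret and MES criteria therefore agree up to an exponentially small relative error. In the other direction, for an unconstrained parameter and one $b$-dimensional observation, the factor is at most $\{(1+o(1))\,b/(4\log(1/\alpha))\}^b$. Errors uniform on a simplex attain this bound.

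KEY WORDS: Golden ratio; Log-concave density; Minimax regret; Rearrangement; Restricted parameter.

## 1. INTRODUCTION

A confidence region can be made small at one parameter value by letting it be large at others. Evans, Hansen, and Stark (2005) settled this tradeoff by minimizing the largest expected size. Schafer and Stark (2009) (hereafter, SS) showed how to compute the resulting MES procedure. They also considered the smallest expected size that any procedure can have at a given $\theta$. We call this the *oracle bound*. Their minimax regret (MR) procedure minimizes the largest excess over it, and their Table 2 uses it as a benchmark. In their two-parameter example, MES and MR are between 1.3 and 2.1 times the oracle bound.

This article asks how small and how large that gap can be. We answer for linear models with log-concave errors, as the number $b$ of parameters grows. The gap is exponential in $b$ unless the constraint makes the minimax radius negligible compared with the unconstrained one. We find the best possible base at each strength of the constraint. The extremal errors are spherical Laplace, not normal. For a single unconstrained observation we also find the largest gap, which comes from errors uniform on a simplex.

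The closest earlier work concerns normal errors. Pratt (1961) found the oracle procedure for a normal mean, and Brown, Casella, and Hwang (1995) found it for a multivariate normal mean. Cai and Low (2004) and Armstrong and Kolesár (2018) bounded the gain from directing an interval for a scalar functional at favored parameter values. Cortinovis and Caron (2024) studied Pratt's construction under general priors. We know of no earlier sharp bounds on the gap that hold over all log-concave errors.

Several of our tools are borrowed. Lemma 2 adapts the concentration of information for log-concave laws (Bobkov and Madiman 2011; Fradelizi, Madiman, and Wang 2016) to a conditional setting, through a moment inequality of the type introduced by Borell (1973). Lemma 3 uses rearrangement as Szarek and Voiculescu (1996) did for restricted Minkowski sums. Lemma 4 is a change-of-measure converse like those of information theory (Verdú and Han 1994). The radial comparison in Theorem 3 follows Rogers and Shephard (1957) and Gardner and Zhang (1998). Alonso-Gutiérrez, Bernués, and González Merino (2020) used a related comparison for log-concave functions.

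Section 2 sets up the problem. Section 3 finds the smallest gap and applies it to minimax regret, and Section 4 treats the largest gap. Section 5 shows that the oracle bound can nearly be reached at any one point of a convex parameter set. Section 6 gives examples and Section 7 concludes. The longer proofs are in the Appendix.

## 2. PRELIMINARIES

We observe $X=A\theta+Z\in\mathbb R^n$. The matrix $A$ is known and has rank $b$, the parameter $\theta$ is in $\mathbb R^b$, and $Z$ has a known log-concave density. An invertible linear map of the data gives

$$X=(\theta+U,\;C),\qquad U\in\mathbb R^b,\quad C\in\mathbb R^{n-b}.$$

The ancillary $C$ is absent when $n=b$. The density of $(U,C)$ is $f=e^{-V}$, with $V$ convex and lower semicontinuous. Put $f_\eta(u,c)=f(u-\eta,c)$, and let $f(u\mid c)$ be the conditional density of $U$.

We write $|\cdot|$ for volume, $\|\cdot\|$ for the Euclidean norm, and $\omega_b$ for the volume of the unit ball. Fix $\alpha\in(0,1)$ and put $L=\log(1/\alpha)$. **Throughout, $b\ge b_0(\alpha)$, and constants in $O(\cdot)$ depend only on $\alpha$.** They do not depend on $n$, the error density, or the parameter set.

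### 2.1 Minimax and Oracle Sizes

Let $\Theta\subset\mathbb R^b$ be compact, with $|\Theta|>0$. As in SS, a procedure is a measurable function $d(\eta,x)\in[0,1]$, the probability of including $\eta$ when $X=x$. It belongs to $\mathcal D_\alpha$ if $\mathbb E_\eta d(\eta,X)\ge1-\alpha$ for almost every $\eta\in\Theta$. Its expected size is

$$R(\theta,d)=\int_\Theta \mathbb E_\theta\, d(\eta,X)\,d\eta .$$

The minimax size, the oracle bound, and the *gap* are

$$M_\Theta=\inf_{d\in\mathcal D_\alpha}\sup_{\theta\in\Theta}R(\theta,d),\qquad \ell_\Theta(\theta)=\inf_{d\in\mathcal D_\alpha}R(\theta,d),\qquad G_\Theta=\frac{M_\Theta}{\sup_{\theta\in\Theta}\ell_\Theta(\theta)} .$$

Let $\beta_\alpha(\eta)$ be the smallest Type II error probability of a level $\alpha$ test of $f_\eta$ against $f$. The Neyman–Pearson lemma, in its Lagrangian form, gives

$$\beta_\alpha(\eta)=\sup_{t\in\mathbb R}e^{-t}\{J(\eta,t)-\alpha\},\qquad J(\eta,t)=\int\min(f_\eta,e^tf). \tag{1}$$

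Minimizing separately at each $\eta$ gives

$$\ell_\Theta(\theta)=\int_\Theta\beta_\alpha(\eta-\theta)\,d\eta. \tag{2}$$

The unconstrained counterparts are

$$M=\inf\Big\{\mathbb E\!\int d(u,C)\,du:\ 0\le d\le1,\ \mathbb E\,d(U,C)\ge1-\alpha\Big\},\qquad \ell=\int_{\mathbb R^b}\beta_\alpha,\qquad G=\frac M\ell .$$

Thus $M$ is the expected volume of the best equivariant region. Intersecting that region with $\Theta$ shows that $M_\Theta\le M$. We measure the effect of the constraint by the ratio of volume radii

$$\mu=(M_\Theta/M)^{1/b}\in(0,1].$$

### 2.2 Slices of the Error Density

Let $T=V(U,C)+\xi$, where $\xi$ is an independent standard exponential variable. Then $(U,C,T)$ has density $e^{-s}\mathbf 1\{V(u,c)\le s\}$. Define

$$K_t=\{u:V(u,C)\le T+t\},\qquad H=\mathbb E\log|K_0| .$$

The sets $K_t$ are compact and convex, and they increase with $t$. Given $(C,T)$, the vector $U$ is uniform on $K_0$.

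**Lemma 1.** We have $J(\eta,t)=\mathbb P(U+\eta\in K_t)$. The function $J$ is log-concave in $(\eta,t)$, and

$$J(\eta/k,t/k)\ge J(\eta,t)^{1/k}\qquad(k\ge1). \tag{3}$$

*Proof.* Integrating out $\xi$ shows that the probability equals $\int\min\{f(u,c),e^tf(u+\eta,c)\}\,du\,dc$, which is $J(\eta,t)$. The integrand is log-concave in $(u,c,\eta,t)$, so $J$ is log-concave by Prékopa's theorem. Since $J(0,0)=1$, (3) follows. ∎

The next lemma shows that the slices cannot grow much faster than those of a cone.

**Lemma 2.** Let $\sqrt b\le w\le b$ and $p=e^{-w^2/(4b)}$.

(a) Each of the events $\log|K_0|>H+w$ and $\log|K_0|<H-w$ has probability at most $p$.

(b) For each $t\ge0$, the event

$$\mathcal G_t=\big\{|K_0|\ge e^{H-w},\ \ |K_t|\le e^{H+2w}(1+t/b)^b\big\}$$

has probability at least $1-3p$.

(c) $\mathbb P\{f(U\mid C)<e^{-H-2w}\}\le3p$.

(d) $M=e^{H+O(\sqrt b)}$.

*Proof.* See Section A.1.

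## 3. THE SMALLEST GAP

Let $\varphi=(1+\sqrt5)/2$. For $0<\mu\le1$, define

$$\Psi(\mu)=\frac{\mu\,e^{r-1}}{\sqrt{r^2-1}},\qquad r=\min\{(1-\mu^2)^{-1/2},\varphi\},$$

and put $\psi=\Psi(1)=e^{1/\varphi}/\sqrt\varphi=1.4585\ldots$. If $\mu\le\varphi^{-1/2}$, then $\Psi(\mu)=e^{r-1}/r$. For larger $\mu$, $\Psi(\mu)=\psi\mu$. The function $\Psi$ is continuous and increasing, and it exceeds 1 on $(0,1]$.

**Theorem 1.** In every linear model with log-concave errors, and for every compact $\Theta$ of positive volume,

$$G_\Theta\ge\Psi(\mu)^b\,e^{-O(\sqrt{b\log b})}\qquad\text{and}\qquad G\ge\psi^b\,e^{-O(\sqrt b)}.$$

The set $\Theta$ need not be convex. The base is best possible at every $\mu$.

**Theorem 2.** Let $n=b$ and $f(u)\propto e^{-\|u\|}$. Then $G=\psi^be^{O(\sqrt b)}$. If $0<\mu_0<1$ and $\Theta$ is the centered ball of radius $b\mu_0/\sqrt{1-\mu_0^2}$, then

$$\mu=\mu_0\,e^{O(b^{-1/2})}\qquad\text{and}\qquad G_\Theta\le\Psi(\mu_0)^b\,e^{O(\sqrt b)} .$$

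*Proof.* See Section A.3.

Appending independent normal coordinates as ancillaries gives the same example for every $n>b$.

### 3.1 Two Volume Bounds

For $t\ge0$, let $S_t=\{\eta:J(\eta,t)>\alpha\}$. These sets increase with $t$. By (1) and the bound $\beta_\alpha\le1$,

$$\beta_\alpha(\eta)\le\int_0^\infty e^{-t}\,\mathbf 1\{\eta\in S_t\}\,dt. \tag{4}$$

So the oracle bound can be large only if some $S_t$ meets a translate of $\Theta$ in a large set. Two things prevent this. First, adding a large set of shifts to $K_0$ carries most of it outside $K_t$.

**Lemma 3.** There is a number $\kappa\ge1$, with $\kappa=1+O(b^{-1/2})$, such that for all $t\ge0$,

$$|S_t|\le e^H\{\kappa^2(1+t/b)^2-1\}^{b/2}.$$

Second, if many parameter values put their data in a small common set, then every procedure has large expected size.

**Lemma 4.** Let $\Omega\subseteq\Theta$ be a Borel set. Let the set $D\subset\mathbb R^b$ and the event $\mathcal G$ be determined by $(C,T)$, with $|K_0|\ge v_0$ and $|D|\le v_1$ on $\mathcal G$. If $\varepsilon>0$ and $\mathbb P(\mathcal G,\ U+\eta\in D)\ge\alpha+2\varepsilon$ for all $\eta\in\Omega$, then

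$$M_\Theta\ge\varepsilon^2\,|\Omega|\,v_0/v_1 .$$

Membership in $S_t$ gives no margin above $\alpha$. Log-concavity supplies one, at a constant cost in volume.

**Lemma 5.** For all $\theta\in\Theta$ and $t\ge0$,

$$|\Theta\cap(\theta+S_t)|\le M_\Theta\,(1+t/b)^b\,e^{O(\sqrt{b\log b})}.$$

These three lemmas are proved in Section A.2.

*Proof of Theorem 1.* For $r\ge1$, put $\chi(r)=\min\{\mu r,\sqrt{r^2-1}\}$, and let

$$F(a)=\sup_{r\ge1}\chi(r)e^{1-ar}.$$

Combine (2), (4), Lemma 2(d), and Lemmas 3 and 5, and substitute $r=\kappa(1+t/b)$. With $a=1/\kappa-1/b$, this gives

$$\ell_\Theta(\theta)\le Me^{O(\sqrt{b\log b})}\int_1^\infty\{\chi(r)e^{1-ar}\}^be^{-r}\,dr\le Me^{O(\sqrt{b\log b})}F(a)^b. \tag{5}$$

We have $a\ge1/2$, so $\chi(r)e^{-ar}$ decreases for $r\ge3$. Hence $F(a)\le e^{3(1-a)}F(1)$, and $1-a=O(b^{-1/2})$.

It remains to find $F(1)$. The function $\mu re^{1-r}$ decreases on $[1,\infty)$. The function $\sqrt{r^2-1}\,e^{1-r}$ increases until $r^2-1=r$, that is, until $r=\varphi$, and then decreases. The second function is the smaller exactly when $r\le(1-\mu^2)^{-1/2}$. Therefore $F(1)=\mu/\Psi(\mu)$. Since $M\mu^b=M_\Theta$, (5) gives the first assertion.

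For the second, integrate (4) over $\mathbb R^b$ and use only Lemmas 2(d) and 3. The same calculation applies with $\mu=1$, and the error is $O(\sqrt b)$. ∎

### 3.2 Minimax Regret

The minimax regret is $\inf_{d\in\mathcal D_\alpha}\sup_{\theta\in\Theta}\{R(\theta,d)-\ell_\Theta(\theta)\}$.

**Corollary 1.** Suppose that $\mu\ge\mu_0>0$. Then $\delta=1/G_\Theta$ is at most $\Psi(\mu_0)^{-b}e^{O(\sqrt{b\log b})}$, and:

(a) Every $d\in\mathcal D_\alpha$ has $\sup_\theta R(\theta,d)/\ell_\Theta(\theta)\ge1/\delta$.

(b) The minimax regret lies between $(1-\delta)M_\Theta$ and $M_\Theta$.

(c) Every MR procedure has maximum expected size at most $(1+\delta)M_\Theta$.

*Proof.* Use Theorem 1 and the inequalities $0\le\ell_\Theta(\theta)\le\delta M_\Theta$. ∎

By (b), switching from MES to MR can remove at most a fraction $\delta$ of the worst-case regret.

The hypothesis on $\mu$ can be checked geometrically. Let $D$ be a fixed set with $\mathbb P(U+\eta\in D)\ge(1+\alpha)/2$ for all $\eta\in\Theta$. Apply Lemma 4 with $\varepsilon=(1-\alpha)/8$ and $\mathcal G=\{|K_0|\ge e^{H-w}\}$, where $w=O(\sqrt b)$ makes $p\le\varepsilon$. Then

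$$M_\Theta\ge M e^{-O(\sqrt b)}\,|\Theta|/|D| . \tag{6}$$

For instance, let $B$ be a compact set with $\mathbb P(U\in B)\ge(1+\alpha)/2$. If $\Theta$ is convex and contains a translate of $\lambda B$, then $D=\Theta+B$ has volume at most $(1+1/\lambda)^b|\Theta|$. So $\mu\ge\lambda/(1+\lambda)-O(b^{-1/2})$, and the gap is exponential for every fixed $\lambda>0$.

## 4. THE LARGEST GAP

When the error density has sharp edges, the oracle can exploit them, and the gap can grow faster than exponentially.

**Theorem 3.** (a) In every linear model with log-concave errors,

$$G\le\Big(\frac b{eL}\Big)^be^{O(\sqrt b)}.$$

(b) If $n=b$, then

$$G\le\Big(\frac b{4L}\Big)^be^{O(\sqrt{b\log b})}.$$

(c) If $n=b$ and the errors are uniform on a simplex, then $G\ge\{b/(4L)\}^b$.

*Proof.* See Section A.4.

Together, Theorems 1–3 give both extremes over log-concave densities on $\mathbb R^b$, with $n=b$:

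$$\inf_fG^{1/b}\longrightarrow\frac{e^{1/\varphi}}{\sqrt\varphi},\qquad \frac1b\sup_fG^{1/b}\longrightarrow\frac1{4\log(1/\alpha)}.$$

## 5. REACHING THE ORACLE BOUND AT ONE POINT

Hodges and Lehmann (1952) proposed optimizing at a favored prior while limiting the maximum risk. Here, favoring one point costs only a subexponential factor over $M$.

**Theorem 4.** Let $\Theta$ be convex and let $\theta_0\in\Theta$. Some $d\in\mathcal D_\alpha$ satisfies

$$R(\theta_0,d)\le\{1+O(1/b)\}\,\ell_\Theta(\theta_0),\qquad \sup_{\theta\in\Theta}R(\theta,d)\le Me^{O(\sqrt{b\log b})}.$$

*Proof.* Let $k=1+b^{-2}$. Suppose that $J(\eta,t)>\alpha^k$. Since $J(\eta,t)\le e^t$, we have $e^{-t/k}\ge\alpha^{k-1}e^{-t}$. By (3), and because $y\mapsto y^k$ is $k$-Lipschitz on $[0,1]$,

$$J(\eta/k,t/k)-\alpha\ge\{J(\eta,t)-\alpha^k\}/k.$$

Hence (1) gives $\beta_{\alpha^k}(\eta)\le k\alpha^{1-k}\beta_\alpha(\eta/k)$ for every $\eta$.

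Let $d_1$ invert the most powerful level $\alpha^k$ tests against $\theta_0$. Convexity gives $(\Theta-\theta_0)/k\subseteq\Theta-\theta_0$, so

$$R(\theta_0,d_1)\le k^{b+1}\alpha^{1-k}\ell_\Theta(\theta_0)=\{1+O(1/b)\}\,\ell_\Theta(\theta_0).$$

In Lemma 2, choose $w=O(\sqrt{b\log b})$ so that $3p=\alpha-\alpha^k$. Let

$$d_2(\eta,(y,c))=\mathbf 1\{f(y-\eta\mid c)\ge e^{-H-2w}\}.$$

This region always has volume at most $e^{H+2w}$, and it fails to cover with probability at most $3p$. The product $d=d_1d_2$ is therefore in $\mathcal D_\alpha$ and satisfies both bounds. ∎

## 6. EXAMPLES

*Normal errors.* For $X\sim N(\theta,I_b)$, we have $\beta_\alpha(\eta)=\Phi(z-\|\eta\|)$ with $z=\Phi^{-1}(1-\alpha)$. So $\ell=\omega_b\mathbb E(z+N)_+^b$, where $N$ is standard normal, and $(\ell/\omega_b)^{1/b}\sim\sqrt{b/e}$. Also $(M/\omega_b)^{1/b}\sim\sqrt b$. Thus $G^{1/b}\to\sqrt e=1.6487\ldots$, which is larger than $\psi$.

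*Contaminated errors.* Log-concavity cannot be weakened to spherical unimodality. Let $n=b$ and $\alpha<1/2$. Mix the uniform laws on the centered balls of radii 1 and $2b$, with weights $1-\alpha$ and $\alpha$. Then $M\le\omega_b$.

A level $\alpha$ test of $\eta$ must accept at least a fraction $1-2\alpha$ of the unit ball about $\eta$. If $\|\eta\|\le2b-1$, this gives $\beta_\alpha(\eta)\ge\alpha(1-2\alpha)(2b)^{-b}$. Integrating, we find $G\le2/\{\alpha(1-2\alpha)\}$ in every dimension.

*Replicated uniform errors.* Theorem 3(b) needs the restriction $n=b$. Observe each coordinate of $\theta$ a fixed number $m\ge2$ of times, with independent errors uniform on $[0,1]$. Then $\beta_\alpha=\{J(\cdot,0)-\alpha\}_+$ and

$$J(\eta,0)=\prod_i(1-|\eta_i|)_+^m\le e^{-m\|\eta\|_1},$$

so $\ell\le(2L/m)^b/b!$. The slice $K_0$ is a box whose sides have Beta$(2,m-1)$ lengths. Hence $H=b(1-h_m)$, where $h_m=\sum_{j\le m}1/j$. Lemma 2(d) gives

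$$G^{1/b}\ge\{1-o(1)\}\frac b{c_mL},\qquad c_m=\frac{2e^{h_m}}m .$$

Already $c_5<4$. As $m$ grows, $c_m\to2e^\gamma=3.56\ldots$, where $\gamma$ is Euler's constant.

## 7. CONCLUSION

In high-dimensional linear models with log-concave errors, no confidence procedure tracks the oracle bound throughout the parameter set, provided that $\mu$ stays away from zero. The smallest possible gap has base $\Psi(\mu)$. Under the same condition, minimizing regret is almost the same problem as minimizing size.

The results have limits. They are asymptotic in $b$ and concern linear models, so they do not cover the nonlinear two-parameter example of SS. For arbitrary $n$, we have not found the sharp constant in the largest gap. Theorem 3(a) and the last example place the correct replacement for 4 between $e$ and $2e^\gamma$.

## APPENDIX: PROOFS

We use four classical facts.

1. Marginals of log-concave functions are log-concave (Prékopa 1973).
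2. The $b$th root of the volume of the $b$-dimensional parallel slices of a convex set is concave where the slices are nonempty (Brunn–Minkowski).
3. For sets of finite volume in $\mathbb R^b$, the integral $\iint\mathbf 1_{A_1}(u)\mathbf 1_{A_2}(y)\mathbf 1_{A_3}(u+y)\,du\,dy$ does not decrease when each set is replaced by the centered ball of equal volume (Riesz; see Lieb and Loss 2001, theorem 3.7).
4. A convex body $K\subset\mathbb R^b$ with centroid 0 satisfies $-K\subseteq bK$ (Minkowski).

### A.1 Proof of Lemma 2

Let $v(c,s)=|\{u:V(u,c)\le s\}|$. Then $(C,T)$ has density $v(c,s)e^{-s}$, and

$$\mathbb E|K_0|^{q-1}=\iint v^qe^{-s}\,dc\,ds .$$

This is finite for every $q>0$, because $V$ grows at least linearly.

The function $q\log(y/q)$ is concave in $(y,q)$ and increasing in $y$. By fact 2, $e^{-s}(v^{1/b}/q)^{bq}$ is log-concave in $(c,s,q)$. By fact 1, the function $\log\mathbb E|K_0|^{q-1}-bq\log q$ is concave in $q$. At $q=1$ it has value 0 and derivative $H-b$. Its tangent line there gives

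$$\log\mathbb E|K_0|^{q-1}\le(q-1)H+b(q\log q-q+1)\le(q-1)H+b(q-1)^2. \tag{A.1}$$

*Part (a).* Apply Markov's inequality to (A.1) with $q=1\pm w/(2b)$.

*Part (b).* Let $q=1+t/b$. Shifting the variable $s$ and using (A.1), we obtain

$$\mathbb E\frac{|K_t|^q}{|K_0|}\le\iint v(c,s+t)^qe^{-s}\,dc\,ds=e^t\,\mathbb E|K_0|^{q-1}\le e^{(q-1)H}q^{bq}.$$

So outside an event of probability at most $e^{-w}\le p$,

$$q\log|K_t|\le\log|K_0|+(q-1)H+bq\log q+w .$$

If also $|\log|K_0|-H|\le w$, then $\mathcal G_t$ occurs. Now use part (a).

*Part (c).* Let $\pi(s\mid c)$ be the conditional density of $T$. Since $V(U,C)\le T$,

$$f(U\mid C)\ge\pi(T\mid C)/|K_0| .$$

Put $s_0=\min_uV(u,c)$. Fact 2 gives $v(c,s_0+2s)\le2^bv(c,s_0+s)$ for $s\ge0$. A change of variable then gives $\mathbb E\{e^{(T-s_0)/2}\mid C=c\}\le2^{b+1}$. Splitting according to whether $T\le s_0+4b$, we find

$$\mathbb P\{\pi(T\mid C)<e^{-w}\}\le4be^{-w}+2^{b+1}e^{-2b}\le2p$$

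for large $b$. Combine this with part (a).

*Part (d).* Choose $w=O(\sqrt b)$ so that $3p\le\min(\alpha,1-\alpha)$. By part (c), the set $\{u:f(u\mid C)\ge e^{-H-2w}\}$ contains $U$ with probability at least $1-\alpha$. Its volume is at most $e^{H+2w}$, so $M\le e^{H+2w}$.

Conversely, $U$ is conditionally uniform on $K_0$. So every $d$ allowed in the definition of $M$ satisfies

$$1-\alpha\le\mathbb E\,d(U,C)\le p+e^{w-H}\,\mathbb E\!\int d(u,C)\,du .$$

Hence $M\ge\frac23(1-\alpha)e^{H-w}$. ∎

### A.2 Proofs of Lemmas 3–5

*Proof of Lemma 3.* Choose $w=O(\sqrt b)$ so that $3p\le\alpha/2$ and $2e^{-w}+b/w^2\le\alpha/2$. Let $Q$ be a bounded Borel subset of $S_t$, with volume $\rho^be^H>0$. Let $Y$ be uniform on $Q$ and independent of $(U,C,T)$.

By Lemma 1, $\mathbb P(U+Y\in K_t)>\alpha$. So for some value of $(C,T)$ in $\mathcal G_t$, the conditional probability of this event exceeds $\alpha/2$. Fix that value.

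Replace $K_0$, $Q$, and $K_t$ by centered balls of the same volumes. Measure length in units of $(e^H/\omega_b)^{1/b}$. The first ball has radius at least $e^{-w/b}$, the second has radius $\rho$, and the third has radius at most $e^{2w/b}(1+t/b)$. Let $U^*$ and $Y^*$ be independent and uniform on the first two balls. By fact 3,

$$\mathbb P\{\|U^*+Y^*\|\le e^{2w/b}(1+t/b)\}>\alpha/2. \tag{A.2}$$

The cosine of the angle between $U^*$ and $Y^*$ has mean square $1/b$. So outside an event of probability at most $2e^{-w}+b/w^2$, we have $\|U^*\|\ge e^{-2w/b}$ and $\|Y^*\|\ge\rho e^{-w/b}$, and the cosine is at least $-w/b$. In that case

$$\|U^*+Y^*\|^2\ge(1-w/b)\,e^{-4w/b}(1+\rho^2).$$

This event must meet the event in (A.2). Therefore $1+\rho^2\le\kappa^2(1+t/b)^2$, with $\kappa^2=e^{8w/b}/(1-w/b)$. Let $Q$ increase to $S_t$. ∎

*Proof of Lemma 4.* We may assume that $|\Omega|>0$. Let $\vartheta$ be uniform on $\Omega$ and independent of $(U,C,T)$. Put $Y=\vartheta+U$, and let $\bar f$ be the conditional density of $Y$ given $(C,T)$. Then

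$$\mathbb P\{\mathcal G,\ Y\in D,\ \bar f(Y)<\varepsilon/v_1\}\le\varepsilon .$$

So the event $\mathcal E=\mathcal G\cap\{\bar f(Y)\ge\varepsilon/v_1\}$ has probability at least $\alpha+\varepsilon$.

On $\mathcal G$, the conditional joint density of $(\vartheta,Y)$ is at most $1/(|\Omega|v_0)$. For any $d\in\mathcal D_\alpha$, coverage therefore gives

$$\varepsilon\le\mathbb E\{d(\vartheta,(Y,C))\mathbf 1_{\mathcal E}\}\le\frac{v_1}{\varepsilon|\Omega|v_0}\,\mathbb E\int\!\!\int_\Theta d(\eta,(y,C))\,\bar f(y)\,d\eta\,dy .$$

The last expectation is $\mathbb E R(\vartheta,d)$, which is at most $\sup_\theta R(\theta,d)$. ∎

*Proof of Lemma 5.* Let $k=1+b^{-2}$, and define $\varepsilon$ by $\alpha^{1/k}=\alpha+3\varepsilon$. Then $\varepsilon$ is of order $b^{-2}$. Choose $w=O(\sqrt{b\log b})$ so that $3p=\varepsilon$. Put

$$\Omega=\Theta\cap(\theta+S_t),\qquad D=\theta+kK_t-(k-1)K_t,$$

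where the sets are combined by Minkowski addition. By fact 4,

$$|D|\le\{k+(k-1)b\}^b|K_t|\le e^2|K_t| .$$

Let $\eta=\theta+x\in\Omega$. By Lemma 1, the event $U+x/k\in K_{t/k}$ has probability at least $\alpha^{1/k}$. On this event both $U$ and $U+x/k$ lie in $K_t$, so

$$U+\eta=\theta+k(U+x/k)-(k-1)U\in D .$$

Thus $\mathbb P(\mathcal G_t,\ U+\eta\in D)\ge\alpha+2\varepsilon$. Lemma 4 gives

$$|\Omega|\le\varepsilon^{-2}e^{3w+2}(1+t/b)^bM_\Theta .\qquad∎$$

### A.3 Proof of Theorem 2

The length $\|U\|$ has the gamma distribution with mean and variance $b$, and the direction of $U$ is uniform. The best equivariant region is a ball of radius $b+O(\sqrt b)$. So $M=\omega_bb^be^{O(\sqrt b)}$.

Choose $w=O(\sqrt b)$ so that $2b/w^2\le\min\{\alpha,(1-\alpha)/2\}$, and put $\zeta=(1+w/b)^{3/2}$. Fix $x\in\mathbb R^b$ and $a\ge0$. Apply Chebyshev's inequality to $\|U\|$ and to the cosine of the angle between $U$ and $x$. With probability at least $1-2b/w^2$,

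$$\|U\|\ge b-w\qquad\text{and}\qquad\|aU+x\|\le\zeta\,(a^2b^2+\|x\|^2)^{1/2}. \tag{A.3}$$

*The oracle bound.* Let $0<\sigma\le\sqrt\varphi$ and $t=\zeta b\sqrt{1+\sigma^2}-b+w$. If $\|\eta\|\le\sigma b$, then (A.3) gives

$$J(\eta,t)\ge\mathbb P(\|U+\eta\|-\|U\|\le t)\ge(1+\alpha)/2 .$$

By (1), $\beta_\alpha(\eta)\ge(1-\alpha)e^{-t}/2$. Hence

$$\int_{\|\eta\|\le\sigma b}\beta_\alpha(\eta)\,d\eta\ge M\Big(\sigma e^{1-\sqrt{1+\sigma^2}}\Big)^be^{-O(\sqrt b)}. \tag{A.4}$$

Taking $\sigma=\sqrt\varphi$ gives $G\le\psi^be^{O(\sqrt b)}$. Theorem 1 gives the reverse bound.

Now let $\tau=\mu_0/\sqrt{1-\mu_0^2}$, so that $\Theta$ has radius $\tau b$. Taking $\sigma=\min(\tau,\sqrt\varphi)$ in (A.4) gives

$$\ell_\Theta(0)\ge M\{\mu_0/\Psi(\mu_0)\}^be^{-O(\sqrt b)}. \tag{A.5}$$

*The minimax size.* Use (A.3) with $a=\mu_0^2$ and $x=-(1-\mu_0^2)\theta$. Since $\mu_0^4+(1-\mu_0^2)^2\tau^2=\mu_0^2$, the ball with center $\mu_0^2X$ and radius $\zeta\mu_0b$ covers each $\theta\in\Theta$ with probability at least $1-\alpha$. So $M_\Theta\le M\mu_0^be^{O(\sqrt b)}$.

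Next use (A.3) with $a=1$. It shows that (6) applies to the centered ball $D$ of radius $\zeta b\sqrt{1+\tau^2}$. Since $\tau/\sqrt{1+\tau^2}=\mu_0$, we obtain $M_\Theta\ge M\mu_0^be^{-O(\sqrt b)}$.

These two bounds and (A.5) complete the proof. ∎

### A.4 Proof of Theorem 3

The function $j(\eta)=J(\eta,0)$ is even, continuous, and log-concave, and $j(0)=1$. For a convex body $K$, let

$$g_K(\eta)=|K\cap(K+\eta)|/|K| .$$

Fubini's theorem gives $\int g_K=|K|$. Lemma 1 gives $j=\mathbb E g_{K_0}$, so by Jensen's inequality

$$e^H\le\mathbb E|K_0|=\int j<\infty .$$

Let $a=\alpha+1/b$. The set $Q=\{j\ge a\}$ is a symmetric convex body. Write $\|\cdot\|_Q$ for its norm. Taking $t=0$ in (1) gives

$$\ell\ge|Q|/b. \tag{A.6}$$

For $\lambda>0$, integration along rays gives

$$\int e^{-\lambda\|\eta\|_Q}d\eta=\frac{b!\,|Q|}{\lambda^b},\qquad\int(1-\lambda\|\eta\|_Q)_+^b\,d\eta=\frac{|Q|}{\lambda^b\binom{2b}b}. \tag{A.7}$$

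*Part (a).* Outside $Q$, log-concavity gives $j(\eta)\le a^{\|\eta\|_Q}$. Hence

$$e^H\le|Q|\,\big[1+b!/\{\log(1/a)\}^b\big].$$

Since $\log(1/a)=L+O(1/b)$, the result follows from (A.6), Lemma 2(d), and Stirling's formula.

*Part (b).* With no ancillary, the possible slices $K(s)=\{V\le s\}$ are nested. Let $w=2\sqrt{b\log b}$, and let $W$ be the set of $s$ with $|\log|K(s)|-H|\le w$. By Lemma 2(a), $\mathbb P(T\in W)\ge1-2/b$. By nestedness, $K=\bigcap_{s\in W}K(s)$ has volume at least $e^{H-w}$. Put

$$a'=\frac a{1-2/b},\qquad\lambda=1-(a')^{1/b}=\frac Lb\{1+O(1/b)\}.$$

Let $x$ be a boundary point of $Q$. Since $\mathbb E g_{K_0}(x)=a$, some $s\in W$ has $g_{K(s)}(x)\le a'$. By fact 2, $g_{K(s)}^{1/b}$ is concave on its support, and it equals 1 at the origin. So for every $y\ge1$,

$$|K\cap(K+yx)|\le|K(s)|\,g_{K(s)}(yx)\le e^{H+w}(1-\lambda y)_+^b .$$

The level $s$ depends on $x$, but the final bound does not. Inside $Q$, use $|K\cap(K+\eta)|\le e^{H+w}$. Integrating and applying (A.7), we get

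$$e^{2H-2w}\le|K|^2\le e^{H+w}\,|Q|\,\Big\{1+\lambda^{-b}\binom{2b}b^{-1}\Big\}.$$

Now use $\binom{2b}b\ge4^b/(2b+1)$, together with (A.6) and Lemma 2(d).

*Part (c).* Represent the simplex as $\Delta=\{x\in\mathbb R^{b+1}:x_i\ge0,\ \sum x_i=1\}$. Shifts then satisfy $\sum\eta_i=0$. Let $Q$ now be the unit ball of the norm $\sum(\eta_i)_+$ on this subspace.

If $\|\eta\|_Q\le1$, the set $\Delta\cap(\Delta+\eta)$ is a copy of $\Delta$ scaled by $1-\|\eta\|_Q$. Otherwise it is empty. So $g_\Delta=(1-\|\cdot\|_Q)_+^b$, and (A.7) gives $|Q|=\binom{2b}b|\Delta|$.

For uniform errors, $\beta_\alpha=(g_\Delta-\alpha)_+$ and $M=(1-\alpha)|\Delta|$. Therefore

$$\frac\ell M\le\frac{|\{g_\Delta>\alpha\}|}{|\Delta|}=\binom{2b}b(1-\alpha^{1/b})^b\le\Big(\frac{4L}b\Big)^b.\qquad∎$$
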